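# Exact Penalization and Optimality Conditions for Jointly Convex Bilevel Programming Problems with a Cost Density of Bounded Variation

Claude

*Autonomous unpublished manuscript*

**Abstract** We study nonsmooth bilevel programs whose data are jointly convex in the variables of both levels. The lower-level feasible sets are nonempty and uniformly bounded near the leader's feasible set, and there are no coupling upper-level constraints. The follower has a random linear cost, and the leader minimizes the expectation of a function that is $\ell$-Lipschitz in the follower's variable. Suppose that the cost has a density $\rho$ of bounded variation and that the variation measure $|D\rho|$ has a finite first moment. We prove that the leader's expected cost becomes convex when the lower-level value function, integrated against $\ell|D\rho|$, is added to it. We obtain an exact penalty and Karush–Kuhn–Tucker conditions that characterize directional stationarity, without any Abadie or calmness assumption. Conversely, a convexifying measure valid for all such programs exists only for densities of bounded variation, and $\ell|D\rho|$ is the least one. For a fixed lower-level feasible set, under smoothness and boundedness assumptions in the leader's variable, $O(\varepsilon^{-4}\log^2(1/\varepsilon))$ exact solutions of convex lower-level problems yield a point that is nearly $\varepsilon$-stationary in mean square.

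**Keywords** Bilevel programming problem · Value function · Random cost · Exact penalty · Difference of convex functions · Optimality conditions

**Mathematics Subject Classification** 90C26 · 90C46 · 90C15

## 1 Introduction

In a bilevel programming problem, a leader chooses $x$, a follower answers with a solution $y$ of a problem parametrized by $x$, and the leader pays $F(x,y)$. A common route to optimality conditions replaces the follower's optimality by the constraint $f(x,y)-V(x)\le0$, where $f$ is the follower's objective and $V$ is the value function. The usual constraint qualifications (CQs) fail for this reformulation, so the existence of multipliers must be secured in another way.

Kohli [1] did this through Abadie CQs expressed by convexifactors. Her main setting is a lower-level problem that is convex jointly in $(x,y)$, so that $V$ is convex. Earlier, Ye and Zhu [2] had introduced partial calmness, Dempe, Dutta and Mordukhovich [3] had derived Karush–Kuhn–Tucker (KKT) conditions under it, and Ye [4] had used conditions of Abadie type. Such hypotheses are restrictive [5, 6]. They can fail for a whole interval of linear costs when the follower minimizes a quadratic in one variable (Example 5.1). Later work uses directional calmness [7] or quasinormality [8], or proves partial calmness generic for a combined program with smooth data and one leader variable [9]. For the jointly convex class, the algorithms of [10] relax the constraint to $f-V\le\varepsilon$. Joint convexity alone gives the leader's reduced objective no differentiability, because continuous maps can be prescribed as solution maps of jointly convex programs [11].

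A second line of research assumes that the leader knows the follower's linear cost only through its distribution. For linear problems, Claus [12] studied continuity, Buchheim, Henke and Irmai [13] studied complexity, and Muñoz, Salas and Svensson [14] proved that the leader's expected cost is piecewise affine.

In this paper, we show that uncertainty of this kind can replace the CQ. Let $V(x,c)$ be the value function for the cost vector $c$, and let $\Phi(x)$ be the leader's expected cost. We assume that the data are jointly convex and that $F$ is $\ell$-Lipschitz in $y$. The lower-level feasible sets are nonempty and uniformly bounded on a neighborhood of the leader's convex feasible set. The cost has a density $\rho$ of bounded variation with $\int|c|\,d|D\rho|<\infty$. Our main result, Theorem 4.1, states that

$$x\ \longmapsto\ \Phi(x)+\ell\int V(x,c)\,d|D\rho|(c)\qquad\text{is convex.}$$

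Thus $\Phi$ is an explicit difference of convex functions. No smoothness, growth condition, inner semicontinuity or calmness is assumed. We also prove the following.

1. The measure $\ell|D\rho|$ is the least one that convexifies all these programs. Without a density of bounded variation there is no such measure (Theorem 4.2).
2. A KKT system, involving only first order information on the data, is necessary and sufficient for directional stationarity (Theorem 5.1). Its necessary part extends to nonconvex lower-level problems with a Lipschitz value function (Theorem 5.2).
3. For a fixed lower-level feasible set, under smoothness and boundedness assumptions in $x$, a stochastic penalty method reaches near stationarity for $\Phi$ with $O(\varepsilon^{-4}\log^2(1/\varepsilon))$ exact lower-level solutions (Theorem 6.1).

The closest predecessors of the third result are the works of Kwon et al. [15] on penalty gradients and of Chen, Li and So [16] on weak convexity. They concern a single follower's problem and assume a lower-level error bound. Our results concern the expectation over costs. They do not provide multipliers for one fixed cost, which need not exist.

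Several ingredients come from elsewhere. For $F$ linear in $y$, the main result reduces to the integration by parts formula for the mean of a perturbed optimizer; see [17]. The use of the agent's value as an unknown function, with a multiplier in divergence form, is familiar from screening theory [18]. To treat nonlinear $F$ we use the sign of the trace of a product of semidefinite matrices, a device also found in the variation estimates of [19]. The final step of Theorem 6.1 follows Davis and Drusvyatskiy [20].

Section 2 collects the analytic tools, and Sect. 3 describes the problem and its reformulation. Section 4 contains the main theorem and its converse. Optimality conditions and examples are given in Sect. 5, and the complexity estimate in Sect. 6.

## 2 Tools of Analysis

We write $|\cdot|$ for the Euclidean norm, $h'(x;d)$ for the directional derivative, $\partial h$ for the subdifferential of convex analysis, and $N_X$ for the normal cone to a convex set $X$. A function $h$ is *$\gamma$-semiconcave* if $h-\frac\gamma2|\cdot|^2$ is concave, and *$\gamma$-weakly convex* if $h+\frac\gamma2|\cdot|^2$ is convex.

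**Definition 2.1** (See [21]) A function $\rho\in L^1(\mathbb R^m)$ has *bounded variation* if its distributional gradient $D\rho$ is a finite vector measure, so that

$$\int\rho\,\operatorname{div}w\,dc=-\int\langle w,dD\rho\rangle\qquad\text{for all }w\in C^1_c(\mathbb R^m;\mathbb R^m).$$

The variation measure of $D\rho$ is denoted by $|D\rho|$. If $D\rho$ is only locally finite, $\rho$ has *locally bounded variation*.

For smooth $\rho$, we have $|D\rho|=|\nabla\rho|\,dc$. For a normal density with covariance $\sigma^2I$, the mass of $|D\rho|$ is at most $\sqrt m/\sigma$. For the uniform density on a convex body, $|D\rho|$ is the surface measure of the boundary divided by the volume.

**Definition 2.2** (Dutta and Chandra [22]) A closed set $C$ is an *upper semiregular convexifactor* of $h$ at $x$ if

$$\limsup_{t\downarrow0}\frac{h(x+td)-h(x)}t\le\sup_{p\in C}\langle p,d\rangle\qquad\text{for all }d.$$

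We need four standard facts.

**Lemma 2.1** *A probability measure on $\mathbb R^m$ whose first distributional derivatives are Radon measures has a density of locally bounded variation.*

Indeed, its mollifications are bounded in $W^{1,1}$ on every ball, and the compactness theorem [21, Theorem 3.23] applies.

**Lemma 2.2** (Rockafellar [23, Theorems 24.5 and 25.5]) *A finite concave function $v$ on $\mathbb R^m$ is differentiable almost everywhere. If finite concave functions $v_k$ converge pointwise to $v$, then $\nabla v_k\to\nabla v$ almost everywhere.*

**Lemma 2.3** (Strassen [24, Theorem 1]) *Let $\nu$ be a finite nonnegative Borel measure on $\mathbb R^m$. Let $s(c,d)$ be Borel in $c$ and sublinear in $d\in\mathbb R^n$, with $|s(c,d)|\le k(c)|d|$ for a $\nu$-integrable $k$. If $\langle p,d\rangle\le\int s(c,d)\,d\nu$ for all $d$, then $p=\int\pi\,d\nu$ for a Borel map $\pi$ such that $\langle\pi(c),\cdot\rangle\le s(c,\cdot)$ for $\nu$-almost every $c$.*

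**Lemma 2.4** (Sion [25]) *Let $M$ be a nonempty compact convex set in a Hausdorff topological vector space, and let $E\subset\mathbb R^n$ be nonempty, compact and convex. Let $s:M\times E\to\mathbb R$ be concave and upper semicontinuous in the first variable, and convex and continuous in the second. If $\max_{\zeta\in M}s(\zeta,d)\ge0$ for every $d\in E$, then some $\zeta\in M$ satisfies $s(\zeta,d)\ge0$ for all $d\in E$.*

## 3 Bilevel Programming Problem

Let $F,f,g_i:\mathbb R^n\times\mathbb R^m\to\mathbb R$, where $i$ runs through a finite set $I$. For a decision $x$ and a cost vector $c\in\mathbb R^m$, the follower solves

$$V(x,c):=\min_{y\in K(x)}\{f(x,y)+\langle c,y\rangle\},\qquad K(x):=\{y\mid g_i(x,y)\le0,\ i\in I\}.$$

Let $\psi(x,c)$ be the solution set, and put

$$\varphi_0(x,c):=\min\{F(x,y)\mid y\in\psi(x,c)\}.$$

The leader knows the law $P$ of $c$ and solves

$$\text{(BLPP)}\qquad\min_{x\in X}\ \Phi(x):=\int\varphi_0(x,c)\,dP(c).$$

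If $P$ is the Dirac measure $\delta_0$, this is the optimistic problem of [1] with upper-level constraints on $x$ alone. We use the following assumptions.

**(A1)** The set $X$ is nonempty, closed and convex, and lies in an open convex set $\Omega$. The functions $f$ and $g_i$ are continuous. For $x\in\Omega$, the set $K(x)$ is nonempty and lies in a fixed compact convex set $Y$ of diameter at most $R$, where $R>0$.

**(A2)** The function $F$ is convex, and $F(x,\cdot)$ is $\ell$-Lipschitz for all $x$, where $\ell>0$.

**(A3)** The functions $f$ and $g_i$ are convex jointly in $(x,y)$.

**(A4)** The law $P$ has a density $\rho$ of bounded variation, and $\int(1+|c|)\,d|D\rho|<\infty$.

For compact $X$, the Lipschitz requirement in (A2) loses nothing. A convex $F$ can be replaced by the supremum of its affine supports at the points of a compact neighborhood of $X\times Y$. Under (A4), we put

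$$\lambda:=\ell|D\rho|,\qquad\tau:=|D\rho|(\mathbb R^m).$$

Assume (A1) and (A2), and let $x\in\Omega$. The function $\varphi_0(x,\cdot)$ is bounded and lower semicontinuous, so $\Phi(x)$ is defined for every $P$. The function $V(x,\cdot)$ is concave and Lipschitz, and each point of $\psi(x,c)$ is a supergradient of it at $c$. Hence, for Lebesgue almost every $c$, the follower has the unique solution

$$y(x,c)=\nabla_cV(x,c).\tag{1}$$

If $P$ has a density, it follows that $\Phi(x)=\int F(x,\nabla_cV(x,c))\,dP$.

On each compact subset of $\Omega$, $|V(x,c)|$ is bounded by a constant multiple of $1+|c|$. Under (A3), $V(\cdot,c)$ is convex on $\Omega$, so its local Lipschitz constants obey a bound of the same kind. We denote its subdifferential and directional derivative by $\partial_xV(x,c)$ and $V'(x,c;d)$.

Formula (1) suggests that the responses to different costs should be tied together as the gradient of one function. Let $\mathcal C$ consist of the pairs $(x,u)$, with $x\in X$ and $u:\mathbb R^m\to\mathbb R$ Lipschitz, such that for almost every $c$

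$$f(x,\nabla u(c))+\langle c,\nabla u(c)\rangle\le u(c),\qquad g_i(x,\nabla u(c))\le0,\quad i\in I.$$

This set contains $(x,V(x,\cdot))$ for each $x\in X$, and it is convex under (A3). Every $(x,u)\in\mathcal C$ satisfies $u\ge V(x,\cdot)$ almost everywhere, hence everywhere. When $P$ has a density, (BLPP) is therefore equivalent to

$$\text{(RBLPP)}\qquad\min_{(x,u)\in\mathcal C}\int F(x,\nabla u)\,dP\quad\text{s.t.}\quad u(c)-V(x,c)\le0,\quad c\in\mathbb R^m.$$

We shall show that the value function constraint in (RBLPP) admits an exact penalty.

**Remark 3.1** The deterministic optimistic problem is a limit of problems satisfying (A4). Assume (A1)–(A3) with $X$ compact. Let $t_k\downarrow0$, and let $P_k$ be uniform on the ball of radius $r_k=o(t_k)$ about the origin. Replace $f$ by $f+t_kF$, and let $x_k$ minimize the resulting expected cost $\Phi_k$. Comparing a response $y$ with a best point of $\psi(x,0)$ gives

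$$f(x,y)-V(x,0)+t_kF(x,y)\le t_k\varphi_0(x,0)+r_kR.$$

Thus $\Phi_k\le\varphi_0(\cdot,0)+r_kR/t_k$. By Jensen's inequality, the mean response $y_k\in K(x_k)$ satisfies

$$f(x_k,y_k)-V(x_k,0)\le(t_k\ell+r_k)R,\qquad F(x_k,y_k)\le\Phi_k(x_k).$$

Passing to the limit shows that every cluster point of $(x_k)$ minimizes $\varphi_0(\cdot,0)$ on $X$.

## 4 Multipliers and Exact Penalization

In the next definition and two lemmas we assume (A1), (A2) and (A4). Convexity of the lower-level problem is not needed there.

**Definition 4.1** For $x\in\Omega$, let $M(x)$ be the set of pairs $\zeta=(\eta,\xi)\in L^\infty(P;\mathbb R^n\times\mathbb R^m)$ such that

$$(\eta(c),\xi(c))\in\partial F(x,y(x,c))\qquad\text{for $P$-almost every }c,\tag{2}$$

$$\int\langle\xi,\nabla w\rangle\,dP+\int w\,d\lambda\ge0\qquad\text{for all nonnegative }w\in C_c^\infty(\mathbb R^m).\tag{3}$$

By (3), the distribution $\nu_\xi:=\lambda-\operatorname{div}(\rho\xi)$ is nonnegative, and is therefore a Radon measure.

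**Lemma 4.1** *Let $(\eta,\xi)\in M(x)$. Every Lipschitz function $w$ on $\mathbb R^m$ is $\nu_\xi$-integrable, and*

$$\int w\,d\nu_\xi=\int\langle\xi,\nabla w\rangle\,dP+\int w\,d\lambda.\tag{4}$$

*In particular, $\nu_\xi$ has mass $\ell\tau$ and a finite first moment.*

*Proof* For compactly supported $w$, (4) follows by mollification. Let $w\ge0$ be Lipschitz, and put $\chi_k(c):=\min\{1,(2-|c|/k)^+\}$. Then $\chi_kw\uparrow w$. Since $w$ has at most linear growth, the gradients $\nabla(\chi_kw)$ are uniformly bounded, and they converge almost everywhere to $\nabla w$. Monotone and dominated convergence give (4), whose right side is finite by (A4). For general $w$, write $w=w^+-w^-$. □

**Lemma 4.2** *For $x\in\Omega$, the set $M(x)$ is nonempty, convex and weak-star compact. If $x_k\to x$ and $V(x_k,\cdot)\to V(x,\cdot)$ pointwise, then every sequence $\zeta_k\in M(x_k)$ has a subsequence converging weak-star to an element of $M(x)$.*

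*Proof* We first justify a limit passage. Suppose that:

- $x_k\to x$, and finite convex functions $F_k$ converge to $F$ locally uniformly;
- concave functions $v_k$, with gradients in $Y$, converge pointwise to $V(x,\cdot)$;
- $\zeta_k=(\eta_k,\xi_k)$ satisfies (3), and $\zeta_k(c)\in\partial F_k(z_k(c))$ almost surely, where $z_k(c):=(x_k,\nabla v_k(c))$.

The $F_k$ are equi-Lipschitz on bounded sets, so the $\zeta_k$ are uniformly bounded. Since $L^1(P)$ is separable, a subsequence has a weak-star limit $\zeta$, and this limit satisfies (3). By Lemma 2.2, $z_k(c)\to z(c):=(x,y(x,c))$ almost surely and boundedly. For a fixed $z'$, we have

$$F_k(z')\ge F_k(z_k(c))+\langle\zeta_k(c),z'-z_k(c)\rangle.$$

Integrate with respect to $P$ over an arbitrary Borel set and pass to the limit. This gives $F(z')\ge F(z(c))+\langle\zeta(c),z'-z(c)\rangle$ almost surely. Taking $z'$ in a countable dense set proves (2). Hence $\zeta\in M(x)$.

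With $F_k=F$ and $v_k=V(x_k,\cdot)$, this proves the last assertion. It also proves compactness, because the weak-star topology is metrizable on bounded sets. Convexity is clear.

To prove that $M(x)$ is nonempty, let $F_k$ and $v_k$ be mollifications of $F$ and $V(x,\cdot)$, and put

$$(\eta_k(c),\xi_k(c)):=\nabla F_k(x,\nabla v_k(c)).$$

Then $|\xi_k|\le\ell$. The matrix $\nabla^2_{yy}F_k$ is positive semidefinite and $\nabla^2v_k$ is negative semidefinite. Therefore

$$\operatorname{div}\xi_k=\operatorname{tr}\big(\nabla^2_{yy}F_k(x,\nabla v_k)\,\nabla^2v_k\big)\le0.$$

For nonnegative $w\in C^\infty_c$, it follows that

$$\int\rho\langle\xi_k,\nabla w\rangle\,dc\ge\int\rho\operatorname{div}(w\xi_k)\,dc=-\int w\langle\xi_k,dD\rho\rangle\ge-\int w\,d\lambda.$$

Thus $\xi_k$ satisfies (3), and the limit passage applies. □

We now define

$$\Lambda(x):=\int V(x,c)\,d\lambda(c),\qquad\Theta(x):=\Phi(x)+\Lambda(x).$$

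**Theorem 4.1** *Assume (A1), (A2) and (A4).*

(a) *For every $x\in\Omega$ and every Lipschitz function $u\ge V(x,\cdot)$,*

$$\Phi(x)\le\int F(x,\nabla u)\,dP+\int\big(u(c)-V(x,c)\big)\,d\lambda(c),\tag{5}$$

*with equality for $u=V(x,\cdot)$. Consequently, minimizing the right side of (5) over $\mathcal C$ gives the same optimal value and the same optimal decisions $x$ as (BLPP).*

(b) *If (A3) also holds, then $\Theta$ and $\Lambda$ are finite and convex on $\Omega$. In particular, $\Phi=\Theta-\Lambda$ is locally Lipschitz and directionally differentiable.*

*Proof* Choose $(\eta,\xi)\in M(x)$. For any $x'\in\Omega$ and any Lipschitz $u$, (1) and (2) give

$$\int F(x',\nabla u)\,dP\ge\Phi(x)+\int\langle\eta,x'-x\rangle\,dP+\int\langle\xi,\nabla u-\nabla_cV(x,\cdot)\rangle\,dP.$$

Applying (4) with $w=u-V(x,\cdot)$, we obtain

$$\int F(x',\nabla u)\,dP+\int u\,d\lambda\ge\Theta(x)+\int\langle\eta,x'-x\rangle\,dP+\int\big(u-V(x,\cdot)\big)\,d\nu_\xi.\tag{6}$$

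If $x'=x$ and $u\ge V(x,\cdot)$, the last term is nonnegative. This proves (5). The rest of (a) follows from the properties of $\mathcal C$ noted in Sect. 3.

Taking $u=V(x',\cdot)$ in (6) gives

$$\Theta(x')\ge\Theta(x)+\int\langle\eta,x'-x\rangle\,dP+\int\big(V(x',c)-V(x,c)\big)\,d\nu_\xi(c).\tag{7}$$

This holds for every $(\eta,\xi)\in M(x)$ and does not use (A3). Under (A3), the right side is convex in $x'$, because $\nu_\xi\ge0$. Equality holds at $x'=x$. Hence $\Theta$ is a pointwise maximum of convex functions. The function $\Lambda$ is an integral of convex functions, and both are finite by (A4). □

**Corollary 4.1** *Assume (A1)–(A4).*

(a) *If $K(x)=Y$ on $\Omega$ and $f(\cdot,y)$ has a $\beta$-Lipschitz gradient for each $y\in Y$, then $\Phi$ is $\beta\ell\tau$-weakly convex on $\Omega$.*

(b) *If $\rho(c)$ is proportional to $e^{-|c-c_0|/\sigma}$ with $\sigma\ge\ell$, then the total expected cost $\Phi+\int V(\cdot,c)\,dP$ of the two players is convex on $\Omega$.*

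*Proof* In (a), $V(\cdot,c)$ is a minimum of $\beta$-semiconcave functions, so $\Lambda$ is $\beta\ell\tau$-semiconcave. In (b), we have $\lambda\le P$, and the total cost equals $\Theta+\int V(\cdot,c)\,d(P-\lambda)$. □

We next show that neither the class of distributions nor the measure in Theorem 4.1(b) can be improved. The following lemma supplies the test problems.

**Lemma 4.3** *Let $r>0$ and let $\Omega\subset\mathbb R$ be an open interval. Let $a:\mathbb R\times\mathbb R^m\to\mathbb R$ be convex in $x$ and of class $C^2$ in $c$, with $\nabla_ca(x,c)=0$ for $|c|\ge r$. Suppose that $|\nabla_ca|\le1$ and $\|\nabla_c^2a\|\le1$ whenever $x\in\Omega$. Then there is a lower-level problem satisfying (A1) and (A3) such that*

$$V(x,c)=v_0(c)+a(x,c),\qquad x\in\Omega,\ c\in\mathbb R^m,$$

*where $v_0$ is of class $C^1$. Its solution is unique for all such $(x,c)$.*

*Proof* Put $r':=r+1$ and $W(x,c):=a(x,c)-|c|^2/2$. Define

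$$f(x,y):=\sup_c\{W(x,c)-\langle c,y\rangle\},\qquad g(x,y):=|y|-r'.$$

The function $f$ is jointly convex. It is finite because $a(x,\cdot)$ is bounded.

Let $x\in\Omega$, so that $W(x,\cdot)$ is concave. We have $f(x,y)+\langle c,y\rangle\ge W(x,c)$, with equality at $y=\nabla_cW(x,c)$. This point is feasible if $|c|\le r'$, and then $V(x,c)=W(x,c)$.

If $|c|>r'$, put $c':=r'c/|c|$. The point $-c'$ minimizes both $f(x,\cdot)+\langle c',\cdot\rangle$ and $\langle c-c',\cdot\rangle$ on the feasible ball. Hence $V(x,c)=a(x,c)+r'^2/2-r'|c|$.

The formula therefore holds with $v_0(c)=-|c|^2/2$ for $|c|\le r'$ and $v_0(c)=r'^2/2-r'|c|$ otherwise. Uniqueness follows from the differentiability of $V(x,\cdot)$. □

In the next theorem, a *program* means a set of data satisfying (A1)–(A3) with $\ell=1$ and arbitrary $n$. Other values of $\ell$ follow by scaling $F$.

**Theorem 4.2** *Let $P$ be any Borel probability measure on $\mathbb R^m$.*

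(a) *Let $\lambda'$ be a nonnegative Borel measure with $\int(1+|c|)\,d\lambda'<\infty$. The function $\Phi+\int V(\cdot,c)\,d\lambda'$ is convex on $\Omega$ for every program if and only if $P$ has a density $\rho$ of bounded variation and $|D\rho|\le\lambda'$.*

(b) *If $P$ has no density of locally bounded variation, there is a program with $\Omega=\mathbb R$, linear $F$ and unique lower-level solutions for which*

$$\lim_{x\to0}\frac{\Phi(x)-\Phi(0)}x=+\infty.$$

*For this program, $\Phi$ is not a difference of convex functions and has no bounded upper semiregular convexifactor at $0$.*

*Proof* (a) For sufficiency, add the convex function $\int V(\cdot,c)\,d(\lambda'-|D\rho|)$ to the function $\Theta$ of Theorem 4.1.

For necessity, fix a unit vector $b$ and a nonnegative $w\in C_c^\infty(\mathbb R^m)$. Apply Lemma 4.3 with $a(x,c)=|x|w(c)$ and a small interval $\Omega$ about $0$, and take $F(x,y)=\langle b,y\rangle$. Up to an additive constant, $\Phi+\int V\,d\lambda'$ equals

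$$|x|\Big(\int\langle b,\nabla w\rangle\,dP+\int w\,d\lambda'\Big).$$

Convexity forces the bracket to be nonnegative. Since $b$ may be replaced by $-b$, the distributional derivative $\partial_bP$ is a measure with $-\lambda'\le\partial_bP\le\lambda'$.

By Lemma 2.1, $P$ has a density $\rho$. Moreover, $D\rho=\theta\lambda'$, where $\langle b,\theta\rangle\le1$ holds $\lambda'$-almost everywhere for each unit vector $b$. Using a countable dense set of unit vectors, we get $|\theta|\le1$. Thus $|D\rho|\le\lambda'$.

(b) By Lemma 2.1, some coordinate derivative $\partial_bP$ is not a Radon measure. Hence there are $r>0$ and smooth functions $w_k$, supported in the ball of radius $r$, such that

$$|w_k|\le1,\qquad A_k:=\int\langle b,\nabla w_k\rangle\,dP\ge2^k,\qquad k\ge1.$$

Choose $\varepsilon_k\in(0,1]$ with $\varepsilon_k|\nabla w_k|\le1$ and $\varepsilon_k\|\nabla^2w_k\|\le1$. Let $s_k(x)$ be the projection of $x$ onto $[-\varepsilon_k,\varepsilon_k]$, and put

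$$a(x,c):=\sum_{k\ge1}2^{-k}\big(s_k(x)w_k(c)+(|x|-\varepsilon_k)^+\big).$$

As a function of $x$, the $k$th bracket has successive slopes $-1$, $w_k(c)$ and $1$, so it is convex. For each $x$, the series converges uniformly in $c$ together with its first two derivatives. Lemma 4.3 applies with $\Omega=\mathbb R$. For $F(x,y)=\langle b,y\rangle$ and $x\ne0$, we get

$$\frac{\Phi(x)-\Phi(0)}x=\sum_k2^{-k}A_k\frac{s_k(x)}x\ge\#\{k\mid\varepsilon_k\ge|x|\}.$$

The right side tends to infinity as $x\to0$. □

## 5 Optimality Conditions

We first compute the subdifferentials of $\Theta$ and $\Lambda$. A *$\nu$-selection* of a set-valued map $\Gamma$ is a Borel map $\pi$ with $\pi(c)\in\Gamma(c)$ for $\nu$-almost every $c$. All selections below have at most linear growth, so their integrals exist.

**Lemma 5.1** *Assume (A1)–(A4), and let $\bar x\in\Omega$. Then*

$$\Theta'(\bar x;d)=\max_{(\eta,\xi)\in M(\bar x)}\Big\{\int\langle\eta,d\rangle\,dP+\int V'(\bar x,c;d)\,d\nu_\xi(c)\Big\}.\tag{8}$$

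*The set $\partial\Theta(\bar x)$ consists of the vectors $\int\eta\,dP+\int\pi\,d\nu_\xi$, where $(\eta,\xi)\in M(\bar x)$ and $\pi$ is a $\nu_\xi$-selection of $\partial_xV(\bar x,\cdot)$. The set $\partial\Lambda(\bar x)$ consists of the vectors $\int p\,d\lambda$, where $p$ is a $\lambda$-selection of the same map.*

*Proof* Let $s(\zeta,d)$ denote the expression in braces in (8). It is finite and sublinear in $d$. For fixed $d$ and small $t>0$, put

$$q_t(c):=\frac{V(\bar x+td,c)-V(\bar x,c)}t.$$

Each $q_t$ is Lipschitz in $c$, and $q_t(c)$ decreases to $V'(\bar x,c;d)$ as $t\downarrow0$. Hence

$$s(\zeta,d)=\inf_t\Big\{\int\langle\eta,d\rangle\,dP+\int q_t\,d\nu_\xi\Big\}.$$

By (4), each term of this infimum is affine and weak-star continuous in $\zeta$. Thus $s(\cdot,d)$ is concave and upper semicontinuous on $M(\bar x)$.

Inequality (7), with $x=\bar x$ and $x'=\bar x+td$, gives $\Theta'(\bar x;d)\ge s(\zeta,d)$ for all $\zeta\in M(\bar x)$.

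For the reverse inequality, let $t_k\downarrow0$, put $x_k:=\bar x+t_kd$, and choose $\zeta_k\in M(x_k)$. By Lemma 4.2, we may assume that $\zeta_k$ converges weak-star to some $\zeta\in M(\bar x)$. Inequality (7), with $x=x_k$ and $x'=\bar x$, gives

$$\frac{\Theta(x_k)-\Theta(\bar x)}{t_k}\le\int\langle\eta_k,d\rangle\,dP+\int q_{t_k}\,d\nu_{\xi_k}.\tag{9}$$

For fixed $t$ and large $k$, we have $q_{t_k}\le q_t$. Replace $q_{t_k}$ by $q_t$ in (9), let $k\to\infty$, and take the infimum over $t$. The result is $\Theta'(\bar x;d)\le s(\zeta,d)$, which proves (8).

By (8), every vector of the stated form belongs to $\partial\Theta(\bar x)$. Conversely, let $z\in\partial\Theta(\bar x)$. Apply Lemma 2.4 to $s(\zeta,d)-\langle z,d\rangle$, with $d$ in the unit ball. We obtain one $\zeta\in M(\bar x)$ such that $\langle z,d\rangle\le s(\zeta,d)$ for all $d$. Lemma 2.3 then represents $z-\int\eta\,dP$ as required.

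Finally, $\Lambda'(\bar x;d)=\int V'(\bar x,c;d)\,d\lambda$ by monotone convergence. Lemma 2.3 gives the formula for $\partial\Lambda(\bar x)$. □

We call $\bar x\in X$ *directionally stationary* if $\Phi'(\bar x;x-\bar x)\ge0$ for all $x\in X$. Every local solution of (BLPP) has this property.

**Theorem 5.1** *Assume (A1)–(A4). A point $\bar x\in X$ is directionally stationary if and only if, for every $\lambda$-selection $p$ of $\partial_xV(\bar x,\cdot)$, there exist bounded Borel maps $\eta,\xi$, a nonnegative Radon measure $\nu$ and a Borel map $\pi$ such that*

(i) $\displaystyle 0\in\int\eta\,dP+\int\pi\,d\nu-\int p\,d\lambda+N_X(\bar x)$;

(ii) *$(\eta(c),\xi(c))\in\partial F(\bar x,y(\bar x,c))$ for $P$-almost every $c$;*

(iii) *$\operatorname{div}(\rho\xi)+\nu-\lambda=0$ in the sense of distributions;*

(iv) *$\pi(c)\in\partial_xV(\bar x,c)$ for $\nu$-almost every $c$.*

*In particular, (i)–(iv) can be satisfied at every local solution, and the multiplier $\nu$ has mass $\ell\tau$.*

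*Proof* By Theorem 4.1, directional stationarity means that $\Theta'(\bar x;d)\ge\langle z,d\rangle$ for all $d\in X-\bar x$ and all $z\in\partial\Lambda(\bar x)$. Since $\Theta$ is convex, this says that $\bar x$ minimizes $\Theta-\langle z,\cdot\rangle$ on $X$ for every such $z$. Equivalently,

$$\partial\Lambda(\bar x)\subset\partial\Theta(\bar x)+N_X(\bar x).$$

Conditions (ii) and (iii), with $\nu\ge0$, say exactly that $(\eta,\xi)\in M(\bar x)$ and $\nu=\nu_\xi$. Lemma 5.1 therefore turns the inclusion into (i)–(iv). A selection $p$ exists because $\partial\Lambda(\bar x)$ is nonempty. The mass of $\nu$ is given by Lemma 4.1. □

**Remark 5.1** The conditions can be written in terms of the initial data. Put $Z:=\{(x,y)\mid g_i(x,y)\le0,\ i\in I\}$, and take any $y\in\psi(\bar x,c)$. A vector $p$ belongs to $\partial_xV(\bar x,c)$ exactly when $(\bar x,y)$ minimizes $f(x,y')+\langle c,y'\rangle-\langle p,x\rangle$ over $Z\cap(\Omega\times\mathbb R^m)$. Hence

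$$\partial_xV(\bar x,c)=\{p\mid(p,-c)\in\partial f(\bar x,y)+N_Z(\bar x,y)\}.$$

If the $g_i$ are affine or have a Slater point, then $N_Z(\bar x,y)$ is the union of the sets $\sum_i\gamma_i\partial g_i(\bar x,y)$ with $\gamma_i\ge0$ and $\gamma_ig_i(\bar x,y)=0$.

**Remark 5.2** For each $z\in\partial\Lambda(\bar x)$, the compact set $\partial\Theta(\bar x)-z$ is an upper semiregular convexifactor of $\Phi$ at $\bar x$. Condition (i) is Fermat's rule for this convexifactor.

If $F$ is differentiable on $\{\bar x\}\times Y$, then $M(\bar x)$ is a singleton, and (8) becomes

$$\Phi'(\bar x;d)=\int\langle\nabla_xF(\bar x,y(\bar x,c)),d\rangle\,dP+\int V'(\bar x,c;d)\,d\mu,\tag{10}$$

where $\mu:=-\operatorname{div}\big(\rho\,\nabla_yF(\bar x,y(\bar x,\cdot))\big)$ is a finite signed measure. Both sides of (10) are linear in $F$. Near $\{\bar x\}\times Y$, every $C^2$ function is a difference of two functions that satisfy (A2) and are differentiable there. Thus (10) also holds for nonconvex $F$ of class $C^2$.

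We now drop convexity of the lower-level problem. In its place we assume that, for some $L>0$,

$$|V(x,c)-V(x',c)|\le L(1+|c|)|x-x'|\quad\text{for $x,x'$ near $\bar x$ and all }c.\tag{11}$$

This holds, for example, if $f$ is locally Lipschitz and $K$ is Lipschitz near $\bar x$ in the Hausdorff metric. Let $\Gamma(c)$ be the projection onto $\mathbb R^n$ of the Clarke subdifferential of $V$ at $(\bar x,c)$.

**Theorem 5.2** *Assume (A1), (A2), (A4) and (11), and let $\bar x$ be a local solution of (BLPP). Then (i)–(iv) hold for some $\eta,\xi,\nu,\pi$ and some $\lambda$-selection $p$ of $\Gamma$, with $\Gamma(c)$ in place of $\partial_xV(\bar x,c)$ in (iv).*

*Proof* Let $V^\circ(c;d)$ be the Clarke derivative of $V$ at $(\bar x,c)$ in the direction $(d,0)$. It is upper semicontinuous in $c$ and is the support function of $\Gamma(c)$ [26, Sect. 2.1]. By (11), $|V^\circ(c;d)|\le L(1+|c|)|d|$.

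Fix $d\in X-\bar x$ with $|d|\le1$. For integers $j>L$, put

$$w_j(c):=\sup_{c'}\{V^\circ(c';d)-j|c-c'|\}+\frac1j+3L(|c|-j)^+.$$

These functions are Lipschitz and decrease to $V^\circ(\cdot;d)$. By (4) and monotone convergence, the function

$$s(\zeta,d):=\int\langle\eta,d\rangle\,dP+\int V^\circ(c;d)\,d\nu_\xi+\int V^\circ(c;-d)\,d\lambda$$

is concave and weak-star upper semicontinuous in $\zeta\in M(\bar x)$.

Choose $t_k$, $x_k$, $q_{t_k}$ and $\zeta_k\to\zeta$ as in the proof of Lemma 5.1. Lemma 4.2 applies by (11), and (9) remains valid.

For fixed $j$, we have $q_{t_k}\le w_j$ for all large $k$. For $|c|\ge3j+2$, this follows from (11). On the remaining ball, a violation for infinitely many $k$ would give points $c_k\to c$, along a subsequence, such that

$$w_j(c)\le\limsup_kq_{t_k}(c_k)\le V^\circ(c;d).$$

This is impossible. Using (4) for $w_j$, and then letting $j\to\infty$, we obtain

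$$\limsup_k\int q_{t_k}\,d\nu_{\xi_k}\le\int V^\circ(c;d)\,d\nu_\xi.$$

Fatou's lemma and (11) also give

$$\limsup_k\int(-q_{t_k})\,d\lambda\le\int V^\circ(c;-d)\,d\lambda.$$

Subtract $\int q_{t_k}\,d\lambda$ from both sides of (9). The left side becomes $(\Phi(x_k)-\Phi(\bar x))/t_k$, which is nonnegative for large $k$. Hence $s(\zeta,d)\ge0$.

By Lemma 2.4, one $\zeta\in M(\bar x)$ works for all $d\in X-\bar x$ with $|d|\le1$. Since $s(\zeta,\cdot)$ is finite and sublinear, $0\in\partial_ds(\zeta,0)+N_X(\bar x)$. The convex sum rule and Lemma 2.3 provide $\pi$ and $p$. □

The first example illustrates Theorem 5.1 in a case where the Abadie CQ fails for every possible cost.

**Example 5.1** Let $n=m=1$, $\Omega=(-3,3)$, $X=[-2,2]$ and $K(x)=[-4,4]$. Take

$$F(x,y)=|y|-\frac x2,\qquad f(x,y)=\frac12(y-x)^2.$$

For $|c|\le1$, we have $y(x,c)=x-c$ and $V(x,c)=cx-c^2/2$.

For a fixed $c\in[-1,1]$, the optimistic solution is $(c,0)$. The only active constraint of the value function reformulation is $\frac12(y-x+c)^2\le0$, whose gradient vanishes there. The linearized cone is $\mathbb R^2$, whereas the tangent cone is a line, so both Abadie CQs of [1] fail. Since $0\notin\partial F(c,0)$, the constraint has no multiplier, and partial calmness fails too.

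Now let $P$ be uniform on $[-1,1]$, so that $\lambda=\frac12(\delta_{-1}+\delta_1)$. For $|x|<1$, conditions (ii) and (iii) give

$$\eta=-\tfrac12,\qquad\xi(c)=\operatorname{sign}(x-c),\qquad\nu=\delta_x.$$

Since $\partial_xV(x,c)=\{c\}$ for $|c|\le1$, condition (i) reads $-\frac12+x=0$. This identifies the solution, because $\Phi$ is convex and $\Phi(x)=(1+x^2-x)/2$ on $[-1,1]$.

The next example shows that the two convexity assumptions of Theorem 4.1(b) are needed.

**Example 5.2** Keep $P$ uniform on $[-1,1]$, and let $\Omega=(-1,1)$.

Let $h:\mathbb R\to[-1,1]$ be continuous, and take $f(x,y)=\frac12(y-h(x))^2$, $K(x)=[-2,2]$ and $F(x,y)=y$. Then $\Phi=h$ and $\Lambda=-\frac12$. Thus (A3) cannot be replaced by strong convexity in $y$.

Next, take $f=0$ and the single constraint $|y-x|\le0$. Then $\Lambda=0$ and $\Phi(x)=F(x,x)$. Thus convexity of $F$ cannot be replaced by Lipschitz continuity.

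## 6 Computation of Stationary Points

In addition to (A1)–(A4), we now assume the following.

**(A5)** We have $\Omega=\mathbb R^n$ and $K(x)=Y$. For each $y\in Y$, the functions $f(\cdot,y)$ and $F(\cdot,y)$ have $\beta$-Lipschitz gradients, where $\beta>0$, and $|\nabla_xF(\cdot,y)|\le L_F$. Moreover, $\inf_X\Phi>-\infty$.

No smoothness or growth in $y$ is required. For $t\in[0,1]$, put

$$V_t(x,c):=\min_{y\in Y}\{f(x,y)+tF(x,y)+\langle c,y\rangle\},$$

and let $y_t$ be any minimizer. The function $V_t(\cdot,c)$ is convex and $2\beta$-semiconcave. At $x$, it is touched from above by the differentiable function obtained by fixing $y=y_t$, so it is differentiable with the same gradient. For $t>0$, the quotient $Q_t:=(V_t-V_0)/t$ therefore satisfies

$$\nabla_xQ_t(x,c)=\nabla_xF(x,y_t)+\frac{\nabla_xf(x,y_t)-\nabla_xf(x,y_0)}t.\tag{12}$$

This is the penalty gradient used in [15]. Evaluating it requires the solution of two convex problems over $Y$. Put

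$$\Phi_t:=\int Q_t(\cdot,c)\,dP,\qquad\kappa:=2\beta\ell\tau,\qquad B:=\ell^2\tau R.$$

The next lemma shows that the weak convexity modulus of $\Phi_t$ stays bounded as $t\downarrow0$. It also shows that the mean square norm of (12) grows at most like $\log^2(1/t)$.

**Lemma 6.1** *Assume (A1)–(A5). For $t\in(0,1]$, the function $\Phi_t$ is $\kappa$-weakly convex and $0\le\Phi-\Phi_t\le Bt$. If $t=2^{-j}$ with an integer $j\ge0$, then $\nabla\Phi_t=\int\nabla_xQ_t\,dP$, and for all $x$*

$$\Big(\int|\nabla_xQ_t(x,c)|^2\,dP\Big)^{1/2}\le S_j:=L_F+\sqrt{8\beta\ell R}+j\sqrt{8\beta B}.\tag{13}$$

*Proof* Let $\varphi_s(x,c)$ be the least value of $F(x,\cdot)$ over the minimizers defining $V_s(x,c)$. It is lower semicontinuous in $(s,c)$, and it is a supergradient of the concave function $s\mapsto V_s(x,c)$. By Fubini's theorem,

$$\Phi_t(x)=\frac1t\int_0^t\int\varphi_s(x,c)\,dP\,ds.$$

Corollary 4.1(a), applied to $f+sF$, shows that each inner integral is $\kappa$-weakly convex. Hence so is $\Phi_t$.

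Optimality of $y_0$ and $y_t$ gives

$$F(x,y_t)\le Q_t(x,c)\le F(x,y_0).\tag{14}$$

Thus $\Phi_t\le\Phi$. The function $u:=V_t(x,\cdot)-t\min_YF(x,\cdot)$ satisfies $0\le u-V(x,\cdot)\le t\ell R$, and $\nabla u=y_t$ almost everywhere. By (5) and (14), $\Phi\le\Phi_t+Bt$.

For (13), we use a classical estimate. If $h\ge0$ is differentiable and $\gamma$-semiconcave on $\mathbb R^n$, then evaluating $h$ at $x-\nabla h(x)/\gamma$ gives

$$|\nabla h(x)|^2\le2\gamma h(x).\tag{15}$$

For $0<s\le\frac12$, consider

$$h_s:=Q_s-Q_{2s}=\frac{V_s}s-\frac{V_0+V_{2s}}{2s}.$$

This function is nonnegative because $V_s$ is concave in $s$. It is $(2\beta/s)$-semiconcave in $x$ because $V_0$ and $V_{2s}$ are convex in $x$. Moreover, $\int h_s\,dP\le\Phi-\Phi_{2s}\le2Bs$. Hence (15) yields

$$\int|\nabla_xh_s|^2\,dP\le8\beta B.$$

Now fix $y^\circ\in Y$. By (14), the function $Q_1(\cdot,c)-F(\cdot,y^\circ)+\ell R$ takes values in $[0,2\ell R]$. It is $2\beta$-semiconcave, so (15) gives $|\nabla_xQ_1|\le L_F+\sqrt{8\beta\ell R}$. Since

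$$Q_{2^{-j}}=Q_1+\sum_{i=1}^jh_{2^{-i}},$$

the triangle inequality in $L^2(P)$ proves (13).

Finally, the first order Taylor remainder of $Q_t(\cdot,c)$ is at most $(\beta/t)|x'-x|^2$ in absolute value, uniformly in $c$. This justifies differentiation under the integral. □

Following [20], for $x\in X$ we define

$$\hat x:=\operatorname*{argmin}_{z\in X}\{\Phi(z)+\kappa|z-x|^2\},\qquad\operatorname{res}(x):=2\kappa|x-\hat x|.$$

By Corollary 4.1(a), the minimized function is $\kappa$-strongly convex, so $\hat x$ is well defined. Apply Theorem 5.1 with $F(z,y)+\kappa|z-x|^2$ in place of $F$. It shows that $\hat x$ satisfies (ii)–(iv) for the original problem, and satisfies (i) up to a vector of norm $\operatorname{res}(x)$. Thus a small residual means that $x$ is close to an approximate KKT point.

**Theorem 6.1** *Assume (A1)–(A5). Let $x_0\in X$, $\varepsilon>0$ and $\Delta>\Phi(x_0)-\inf_X\Phi$. Let $j\ge0$ be the least integer such that $t:=2^{-j}\le\varepsilon^2/(8\kappa B)$, and put*

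$$N:=\Big\lceil\frac{64\kappa\Delta S_j^2}{\varepsilon^4}\Big\rceil,\qquad\alpha:=\frac1{S_j}\sqrt{\frac\Delta{\kappa N}}.$$

*Draw independent costs $c_k$ with law $P$, and set*

$$x_{k+1}:=\operatorname{proj}_X\big(x_k-\alpha\nabla_xQ_t(x_k,c_k)\big).$$

*Then*

$$\frac1N\sum_{k=0}^{N-1}\mathbb E\big[\operatorname{res}(x_k)^2\big]\le\varepsilon^2.$$

*The method uses $2N=O(\varepsilon^{-4}\log^2(1/\varepsilon))$ exact solutions of convex problems over $Y$ as $\varepsilon\downarrow0$. The implied constant depends only on $\beta,\ell,\tau,R,L_F$ and $\Delta$.*

*Proof* Put $e(x):=\Phi(\hat x)+\kappa|x-\hat x|^2$. For $x\in X$, strong convexity gives

$$\Phi(x)\ge\Phi(\hat x)+\tfrac32\kappa|x-\hat x|^2.$$

Together with Lemma 6.1, this implies

$$\langle\nabla\Phi_t(x),\hat x-x\rangle\le\Phi(\hat x)-\Phi(x)+Bt+\frac\kappa2|x-\hat x|^2\le Bt-\frac{\operatorname{res}(x)^2}{4\kappa}.$$

The projection is nonexpansive and fixes $\hat x_k$, so

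$$e(x_{k+1})\le\Phi(\hat x_k)+\kappa\big|x_k-\alpha\nabla_xQ_t(x_k,c_k)-\hat x_k\big|^2.$$

Expand the square and take expectations, using (13) and the independence of $c_k$ and $x_k$. We get

$$\mathbb E\,e(x_{k+1})\le\mathbb E\,e(x_k)-\frac\alpha2\mathbb E\big[\operatorname{res}(x_k)^2\big]+2\kappa\alpha Bt+\kappa\alpha^2S_j^2.$$

We have $e(x_0)\le\Phi(x_0)$ and $e\ge\inf_X\Phi$. Summation therefore gives

$$\frac1N\sum_{k=0}^{N-1}\mathbb E\big[\operatorname{res}(x_k)^2\big]\le\frac{2\Delta}{\alpha N}+2\kappa\alpha S_j^2+4\kappa Bt=4S_j\sqrt{\frac{\kappa\Delta}N}+4\kappa Bt\le\varepsilon^2.$$

Each step solves two problems over $Y$, and $S_j=O(\log(1/\varepsilon))$. □

## 7 Conclusion

For one fixed follower's cost, the value function constraint of a jointly convex bilevel program may have no multiplier. Under (A1)–(A4), averaging over the cost removes this obstruction. The reformulation (RBLPP) has an exact penalty, the leader's objective is an explicit difference of convex functions, and a KKT system characterizes directional stationarity. The least convexifying measure valid for all these programs is $\ell|D\rho|$, which depends only on the cost distribution and the leader's Lipschitz constant. Coupling upper-level constraints are not treated here, and the complexity estimate is limited to the setting of (A5).
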